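# Log-Optimality of Conformal Martingales: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which conformal martingales built from sequential ranks are log-optimal, at every sample size, against some alternative to exchangeability. The bets must not adapt to the past, and a fixed positive Lipschitz calibrator qualifies exactly when it exceeds $1/2$ at every interior fixed point of its distribution function. Otherwise we find the smallest growth rate of the regret among the alternatives for which the calibrator is correct. Below the threshold, a single anytime-valid test gains a power of the sample size under all of these alternatives.

*Keywords:* Anytime-Validity, Conformal Martingale, Exchangeability, Log-Optimality, Urn Process

## 1. Introduction

Let real observations $X_1,X_2,\dots$ arrive one at a time, and consider the null hypothesis
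$$
\mathcal H_0:\quad X^n=(X_1,\dots,X_n)\ \text{ is exchangeable for every } n. \tag{1}
$$
A conformal martingale $M_n=\prod_{i\le n}f_i(R_i)$ tests $\mathcal H_0$ by betting against the uniformity of the smoothed sequential ranks $R_1,R_2,\dots$ (Vovk et al., 2003, 2005). The bets $f_i$, called calibrators, are densities on $[0,1]$ that may depend on earlier ranks. The best such bet is the true conditional density of the next rank (Fedorova et al., 2012).

Lardy and Pérez-Ortiz (2024, Proposition 2 and Theorem 2) proved a stronger form of optimality, for general compact groups. Suppose that the calibrators are correct under the alternative, and that for every $n$ the ranks $R^n$ are independent of the orbit of $X^n$. For permutations, the orbit is given by the order statistics. Then $M_n$ is a likelihood ratio of the full data, so nothing is lost by passing to ranks. Their result takes this implicit alternative as given. We ask whether it exists: *given the martingale, is there any distribution of the data against which it is optimal in this sense?*

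Often there is none. We first give a criterion for arbitrary calibrators, which rules out every martingale that learns from past ranks. We then consider a fixed calibrator $f$ with distribution function $F$. The answer depends only on the values of $f$ at the points where $F$ meets the diagonal. An implicit alternative exists if and only if
$$
f(u)>\tfrac12\quad\text{for every }u\in(0,1)\text{ with }F(u)=u. \tag{2}
$$
If (2) fails, the regret in expected logarithmic growth diverges under every alternative for which the calibrator is correct. When the exponent
$$
\kappa=\sum_{u\in(0,1):\,F(u)=u}\left(\tfrac12-f(u)\right)^+ \tag{3}
$$
is positive, the smallest possible regret is asymptotic to $\kappa\log n$. We construct an explicit anytime-valid test that recovers the factor $n^\kappa$ under all of these alternatives at once.

Earlier work on efficiency starts from an alternative and looks for a good martingale. Examples are Vovk (2021) for binary change points and Bhattacharyya and Ramdas (2026) for minimax detection delays. Hallberg Szabadváry (2026b) studies the loss caused by a many-to-one conformity score. The loss found here occurs with a one-to-one score and correct bets, and no choice of the distribution of the data removes it. Our main tool is that the rank of a fixed observation evolves as an urn process of Hill et al. (1980). A change of regime at slope $1/2$ is classical for the fluctuations of such urns (Freedman, 1965; Pemantle, 2007). To our knowledge, neither the existence question nor its connection to this change of regime has been considered before.

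Section 2 defines implicit alternatives and gives the general criterion. Section 3 establishes the threshold and the regret. Section 4 constructs the improved test, Section 5 gives examples, and Section 6 discusses the scope of the results. Proofs are collected in Appendix A.

## 2. Sequential ranks and implicit alternatives

Write $\gamma_n=(\gamma_{n,1}\le\dots\le\gamma_{n,n})$ for the order statistics of $X^n$, and let $N_n(q)=\#\{i\le n:X_i\le q\}$. With independent uniform variables $\theta_n$, set
$$
R_n=\frac{\#\{i\le n:X_i<X_n\}+\theta_n\,\#\{i\le n:X_i=X_n\}}{n},\qquad J_n=\lceil nR_n\rceil .
$$
Probabilities always include this randomization. Given the data, the $J_n$ are independent, and $J_n$ is uniform on the tie block $\{k:\gamma_{n,k}=X_n\}$. Deleting entry $J_n$ from $\gamma_n$ gives $\gamma_{n-1}$.

The remainders $nR_n-J_n+1$ are i.i.d. uniform and independent of the data and of $(J_n)$. A calibrator can therefore be the true conditional density of $R_n$ only if it has the form $f_n(r)=np_n(\lceil nr\rceil)$, where $p_n$ is a distribution on $\{1,\dots,n\}$ that may depend on $J^{n-1}$. Accordingly, we study
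$$
M_n=\prod_{i\le n}i\,p_i(J_i). \tag{4}
$$
Let $\Pi$ be the law of $(J_n)$ whose successive conditional distributions are the $p_n$.

**Definition 1 (Implicit alternative).** A distribution $P$ on $\mathbb R^\infty$ is *calibrated* for $M$ if $(J_n)$ has law $\Pi$ under $P$. It is an *implicit alternative* of $M$ if, in addition, $J^n$ and $\gamma_n$ are independent for every $n$.

The second condition is equivalent to the hypothesis $R^n\perp\gamma_n$ of Lardy and Pérez-Ortiz (2024). To measure its failure, let $P_n$ be the law of $X^n$, let $\bar P_n$ be its average over permutations, and put $S_n=\mathrm dP_n/\mathrm d\bar P_n$. This statistic maximizes $\mathbf E_P[\log E]$ among all $E\ge0$ whose mean is at most one under every exchangeable law on $\mathbb R^n$ (Koning, 2023). We define the regret by
$$
\mathrm{Reg}_n(P)=\mathbf E_P[\log S_n]-\mathbf E_P[\log M_n].
$$

**Proposition 1.** *For every $P$,*
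$$
\mathrm{Reg}_n(P)=\mathrm{KL}(P_{J^n}\,\|\,\Pi_{J^n})+I(J^n;\gamma_n),
$$
*where $I$ denotes mutual information. In particular, $M_n$ is log-optimal against $P$ for every $n$ if and only if $P$ is an implicit alternative of $M$.*

For a single $n$, zero regret is easy to achieve: arrange the numbers $1,\dots,n$ in the order dictated by $J^n\sim\Pi$. The difficulty is that one $P$ must serve all sample sizes. This resembles the existence problem for recursions started in the infinite past (Yor, 1992), here with time reversed.

The ranks are those of a random order built by successive insertions, as in Gnedin (2006). For $0\le k\le m+1$, define the *path* $K=K^{m,k}$ by
$$
K_m=k,\qquad K_n=K_{n-1}+\mathbf 1\{J_n\le K_{n-1}\}\quad(n>m). \tag{5}
$$
The path $K(i)=K^{i,J_i}$ follows the position of observation $i$, so that $\gamma_{n,K_n(i)}=X_i$. Consequently,
$$
X_i\le q<X_j\quad\Longrightarrow\quad K_n(i)\le N_n(q)<K_n(j)\quad\text{for all } n\ge\max(i,j). \tag{6}
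$$
Finally, let $\phi_n(k)=\sum_{i\le n}2^{-i}\,\Pi(K_n(i)\le k)$, a deterministic nondecreasing function of $k$.

**Theorem 1.** *Let $M$ be as in (4).*

*(i) If $M$ has an implicit alternative, then $J_1,J_2,\dots$ are independent under $\Pi$.*

*(ii) Suppose that they are independent. Then $M$ has an implicit alternative without ties if and only if, for all $i\ne j$,*
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \Pi\big(|\phi_n(K_n(i))-\phi_n(K_n(j))|\le\varepsilon\big)=0. \tag{7}
$$

By (i), a plug-in or mixture martingale whose bets depend on past ranks has no implicit alternative. Condition (7) asks for a deterministic rescaling of the positions that keeps any two observations apart.

## 3. Fixed calibrators

Let $f$ be a positive Lipschitz density on $[0,1]$ with distribution function $F$, and take
$$
p_n(j)=F(j/n)-F((j-1)/n). \tag{8}
$$
This is the bet $f$, averaged over the remainder. Given the data and $(J_i)$, the factors $f(R_i)/f_i(R_i)$ are independent, have mean one and equal $1+O(1/i)$. Hence $\prod_{i\le n}f(R_i)/M_n$ has a positive finite limit almost surely, and its expected logarithm is bounded. The averaging therefore affects none of the rates below.

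The points at which (2) fails form the set
$$
\mathcal C=\{u\in(0,1):F(u)=u,\ f(u)\le\tfrac12\}.
$$
This set is finite, because $f=1$ at any accumulation point of fixed points. Put
$$
r_n(u)=\Big(\sum_{l\le n}l^{-2f(u)}\Big)^{1/2},\qquad \rho_n=\sum_{u\in\mathcal C}\log r_n(u).
$$
If $\nu$ is the number of $u\in\mathcal C$ with $f(u)=1/2$, then
$$
\rho_n=\kappa\log n+\frac\nu2\log\log n+O(1).
$$

**Theorem 2.** *Let $M$ be given by (4) and (8), with $f$ positive and Lipschitz.*

*(i) There is a calibrated $P^*$ without ties such that $\mathrm{Reg}_n(P^*)\le\rho_n+O(1)$. If $\mathcal C$ is empty, then $\mathrm{Reg}_n(P^*)=0$ for all $n$.*

*(ii) If $\mathcal C$ is not empty, then every calibrated $P$, with or without ties, satisfies*
$$
\liminf_{n\to\infty}\ \mathrm{Reg}_n(P)/\rho_n\ge1 .
$$

*In particular, $M$ has an implicit alternative if and only if (2) holds.*

The following heuristic explains the threshold. The relative position $K_n(i)/n$ of each observation converges to a fixed point $u$ of $F$. Two observations with the same limit are about $n^{f(u)}$ positions apart. By (6), the order statistics then reveal the position of either one to within $n^{f(u)}$. If $f(u)<1/2$ and $u$ is interior, that position has random fluctuations of the larger order $\sqrt n$. The order statistics thus carry $(1/2-f(u))\log n$ nats of information about the ranks. If $f(u)>1/2$, the gaps outgrow the fluctuations, and each observation can be given a value that depends only on the distant future of its path.

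## 4. An anytime-valid improvement

The statistics $S_n$ depend on $P$ and need not form an anytime-valid test. We now show that the factor $n^\kappa$ can be gained without either drawback.

Fix cut points $q=(q_1<\dots<q_d)$. Let $B_l=\#\{a:q_a<X_l\}$ be the cell that contains $X_l$, and let $n_0,\dots,n_d$ be the cell counts at time $n$. Define
$$
E_n^q=\frac{M_n}{\hat L_n\prod_{l\le n}z_l},\qquad
\hat L_n=n!\prod_{b=0}^d\frac{(n_b/n)^{n_b}}{n_b!},\qquad
z_l=1+\sum_{a=1}^dp_l\big(N_{l-1}(q_a)+1\big). \tag{9}
$$
Dividing by the maximized multinomial likelihood $\hat L_n$ is the device of universal inference (Wasserman et al., 2020), applied to binary exchangeability by Ramdas et al. (2022). Here it is applied jointly to the ranks and the cells.

**Proposition 2.** *Let $M$ be as in (4), with arbitrary predictable $p_n$.*

*(i) For every $Q\in\mathcal H_0$ and $\alpha\in(0,1)$, we have $Q(\sup_nE_n^q\ge1/\alpha)\le\alpha$. Moreover, $\mathbf E_Q[E^q_\tau]\le1$ for every finite stopping time $\tau$ of the filtration generated by $(J_n,B_n)$.*

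*(ii) Let $p_n$ be given by (8), for any density $f$ that is continuous at the points $0<u_1<\dots<u_d<1$. Along any data sequence with $N_n(q_a)/n\to u_a$ for all $a$,*
$$
E_n^q=n^{\sum_a(1/2-f(u_a))+o(1)}\,M_n .
$$

A cut point therefore pays for itself when $f(u_a)<1/2$. Good cut points need not be known in advance. Fix $\varepsilon\in(0,1)$, and give the increasing rational vectors $q$, of all lengths, positive weights $w_q$ that sum to $\varepsilon$. Let
$$
E_n=\max\Big\{(1-\varepsilon)M_n,\ \sup_qw_qE_n^q\Big\}.
$$

**Theorem 3.** *Let $f$ be positive and Lipschitz. The test that rejects when $E_n\ge1/\alpha$ is anytime valid: $Q(\exists n:E_n\ge1/\alpha)\le\alpha$ for all $Q\in\mathcal H_0$. On every data sequence $E_n\ge(1-\varepsilon)M_n$, and under every calibrated $P$,*
$$
\liminf_{n\to\infty}\frac{E_n}{n^\kappa M_n}>0\quad\text{almost surely.}
$$

When $\kappa>0$, the expected value of $\log M_n$ under a calibrated $P$ grows linearly, so this is a second-order gain. It has the same size as the usual cost of estimating $2\kappa$ parameters.

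## 5. Applications and Extension

### 5.1. Bets on location and dispersion

Suppose that $f$ is positive, Lipschitz, monotone and not constant. Then $F$ is convex or concave and has no interior fixed point. Such a bet on location always has an implicit alternative, however strong the bet is.

Bets on dispersion behave differently. Consider the Legendre calibrator $f(r)=1+c(6r^2-6r+1)$ of Hallberg Szabadváry (2026a), over its full range of positivity $-1<c<2$. Here $F(r)-r=cr(1-r)(1-2r)$ and $f(1/2)=1-c/2$. The smallest regret among calibrated alternatives is
$$
0\ \text{ if } c<1,\qquad
\big(\tfrac12+o(1)\big)\log\log n\ \text{ if } c=1,\qquad
\big(\tfrac{c-1}2+o(1)\big)\log n\ \text{ if } c>1 .
$$

The gain also occurs for independent observations. Let $X_i\sim\mathcal N(0,i^{2\beta})$ with $0<\beta<1$, and let $\varphi$ be the standard normal density. The empirical distribution of $X^n/n^\beta$ converges to the law $H$ with density $h(x)=\int_0^1s^{-\beta}\varphi(xs^{-\beta})\,\mathrm ds$. The ranks therefore have a limiting density $f$, given by $f(H(x))=\varphi(x)/h(x)$, and $f(1/2)=1-\beta$. Since $N_n(0)/n\to1/2$ almost surely, Proposition 2 with the single cut point $0$ gives
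$$
E_n^q=n^{\beta-1/2+o(1)}M_n .
$$
Thus (9) improves on the martingale that bets the limiting rank density as soon as the variance grows faster than linearly.

### 5.2. The orthogonal group

For sphericity, the other main example of Lardy and Pérez-Ortiz (2024), there is no such threshold. The orbit of $X^n$ is given by $\|X^n\|$. The first orbit rank determines the sign of $X_1$. For $n\ge2$, the $n$th orbit rank is the Student distribution function with $n-1$ degrees of freedom, evaluated at $\sqrt{n-1}\,t_n$, where $t_n=X_n/\|X^{n-1}\|$.

Draw the sign of $X_1$ and the later ranks independently, the latter with uniformly bounded densities. Put $\ell_n=\frac12\log(1+t_n^2)$. Comparison with the Student distribution gives $\mathbf E[\ell_n^2]=O(n^{-2})$. We may therefore define
$$
\log|X_1|=-\sum_{l\ge2}(\ell_l-\mathbf E\ell_l),\qquad X_n=t_n\|X^{n-1}\| .
$$
Then $\log\|X^n\|=\sum_{l=2}^n\mathbf E\ell_l-\sum_{l>n}(\ell_l-\mathbf E\ell_l)$ depends only on future ranks. It is therefore independent of the first $n$ ranks, as required.

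## 6. Discussion

We comment on two limits of the results: the class of competitors and the choice of score.

### 6.1. The class of competitors

We measure regret against $S_n$, the fixed-sample benchmark of Koning (2023) and Lardy and Pérez-Ortiz (2024). The laws $\bar P_n$ need not be the marginals of one infinite exchangeable sequence. A statistic that only has to be valid for infinite exchangeable sequences may exploit this, and such statistics form a larger class. Theorem 2(ii) holds a fortiori against that class. We have not proved that the upper bound in Theorem 2(i) extends to it. In particular, we do not claim that the exponent in Theorem 3 is the best possible among all anytime-valid tests of (1).

### 6.2. The choice of score

We ranked the observations by their values. Theorem 2 describes the combination of this score with a calibrator, and another score may behave differently. For example, if the centre of the data is known, ranking $|X_i|$ turns a bet on dispersion into a monotone bet. The process (9) can be viewed as using such a centre while keeping the original ranks.

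## Appendix A. Proofs

Throughout, $C$ and $c$ denote positive constants that may change from line to line. We use the classical fact that, if $X^n$ is exchangeable, then $J^n$ is uniform on its $n!$ values and independent of $\gamma_n$ (Vovk et al., 2005).

### A.1. Proof of Proposition 1

The pair $(J^n,\gamma_n)$ determines $X^n$, and the conditional law of $J^n$ given $X^n$ is the same under $P_n$ and $\bar P_n$. Hence $\mathbf E_P[\log S_n]=\mathrm{KL}(P_n\|\bar P_n)$ is the divergence between the two laws of $(J^n,\gamma_n)$. Under $\bar P_n$, the vector $\gamma_n$ has the same law as under $P$, while $J^n$ is uniform and independent of it. Therefore
$$
\mathbf E_P[\log S_n]=I(J^n;\gamma_n)+\mathbf E_P\big[\log\big(n!\,P_{J^n}(J^n)\big)\big].
$$
Since $M_n=n!\,\Pi_{J^n}(J^n)$, subtracting $\mathbf E_P[\log M_n]$ gives the claim. ∎

### A.2. Proof of Theorem 1

**(i)** Let $P$ be an implicit alternative, and let $h$ be a value of $J^{n-1}$ of positive probability. Conditionally on $h$, the variables $J_n$ and $\gamma_n$ are independent, and both $\gamma_n$ and $\gamma_{n-1}$ keep their unconditional laws. Now $\gamma_{n-1,k}$ equals $\gamma_{n,k+1}$ if $J_n\le k$, and equals $\gamma_{n,k}$ otherwise. Thus, for $0<k<n$,
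$$
\mathbf E[\arctan\gamma_{n-1,k}]=\mathbf E[\arctan\gamma_{n,k}]+d_k\,P(J_n\le k\mid h),
$$
where $d_k=\mathbf E[\arctan\gamma_{n,k+1}-\arctan\gamma_{n,k}]\ge0$.

For a second history $h'$, put $s_k=P(J_n\le k\mid h)-P(J_n\le k\mid h')$. If $d_k>0$, the display gives $s_k=0$. If $d_k=0$, then $k$ and $k+1$ almost surely lie in the same tie block. They are then equally likely values of $J_n$ under either history, so $s_k=(s_{k-1}+s_{k+1})/2$. Since $s_0=s_n=0$, the sequence $(s_k)$ can have neither a positive maximum nor a negative minimum. It therefore vanishes, and $J_n$ is independent of $J^{n-1}$.

**(ii)** Assume (7). Put $X_i^{(n)}=\phi_n(K_n(i))$ for $i\le n$, and $X_i^{(n)}=0$ for $i>n$. The pairs $(J,X^{(n)})$ take values in a compact product space, so some subsequence converges in law, say to $(J,X)$. By (7), $X$ has no ties. Weak inequalities pass to the limit, so $J$ is the sequence of ranks of $X$.

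For $m\le n$, the order statistics of $X_1^{(n)},\dots,X_m^{(n)}$ are $\phi_n(K_n^{m,k})$, $k=1,\dots,m$. They are functions of $J_{m+1},\dots,J_n$ and hence independent of $J^m$. Sorting is continuous, so this independence also passes to the limit.

Conversely, let $P$ be an implicit alternative without ties, and fix $i\ne j$ and $\delta>0$. Choose a finite set $D\subset\mathbb R$ such that, with probability at least $1-\delta$, some $q\in D$ satisfies $X_i\le q<X_j$ or $X_j\le q<X_i$. In the first case, (6) gives $K_n(j)>N_n(q)$ and
$$
\phi_n(K_n(j))-\phi_n(K_n(i))\ge2^{-j}g\big(N_n(q),K_n(j)\big),\qquad g(k,k')=\Pi(k<K_n(j)\le k').
$$
For fixed $k$, the event $\{K_n(j)>k,\ g(k,K_n(j))\le t\}$ has probability at most $t$. The same bound holds with $k=N_n(q)$, because $N_n(q)$ is independent of $J^n$. The second case is symmetric. The probability in (7) is thus at most $\delta+|D|(2^i+2^j)\varepsilon$. ∎

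### A.3. The paths of a fixed calibrator

In this subsection and the next, $f$ is positive and Lipschitz and $(J_n)$ has law $\Pi$. Using the uniform remainders, write $J_n=\lceil nV_n\rceil$, where the $V_n$ are i.i.d. with density $f$ and $V_n$ is a function of $R_n$. Martingales refer to the filtration of $(V_n)$.

For a path $K$, put $Y_n=K_n/(n+1)$ and $\xi_n=\mathbf 1\{V_n\le Y_{n-1}\}-F(Y_{n-1})$. The $\xi_n$ are martingale differences bounded by one, and (5) becomes
$$
K_n=K_{n-1}+F(Y_{n-1})+\xi_n,\qquad Y_n=Y_{n-1}+\frac{F(Y_{n-1})-Y_{n-1}+\xi_n}{n+1}. \tag{A.1}
$$
The paths $K^{m,0}$ and $K^{m,m+1}$ equal $0$ and $n+1$ at time $n$. Any other path counts the red balls in an urn to which a red ball is added with probability $F$ of the current proportion. Hill et al. (1980) prove that, for continuous $F$, this proportion converges almost surely to a fixed point of $F$. We call $\lim Y_n$ the *limit* of the path.

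There are countably many paths, so almost sure statements hold for all of them at once. We identify paths that agree from some time on. Distinct paths are strictly ordered, and the gap between them never decreases.

**Lemma 1.** *Let $K<K'$ be paths started at time $m$. Let $D_n=K'_n-K_n$, and let $a_n$ be the average of $f$ over $[Y_{n-1},Y'_{n-1}]$. Then*
$$
\log D_n-\log D_m-\sum_{l=m+1}^n a_l/l
$$
*converges almost surely to a variable $\Theta$ whose $L^2$ norm is bounded by an absolute constant.*

*Proof.* The increment $b_l=D_l-D_{l-1}\in\{0,1\}$ has conditional mean $a_lD_{l-1}/l$, and $\sum_lb_l/D_{l-1}^2\le\sum_kk^{-2}$. We have
$$
\log D_l-\log D_{l-1}=b_l/D_{l-1}+O(b_l/D_{l-1}^2).
$$
The sums of $b_l/D_{l-1}-a_l/l$ form a martingale with second moment at most $\sum_kk^{-2}$. The claim follows. ∎

Each $u\in\mathcal C$ is an isolated fixed point. Let $u^-<u<u^+$ be the neighbouring fixed points. Since $f(u)<1$, the drift $F(y)-y$ is positive on $(u^-,u)$ and negative on $(u,u^+)$.

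**Lemma 2.** *Let $u^-<a'<a<u<b<b'<u^+$. A path started at time $m$ with $Y_m\in[a,b]$ has probability at most $Ce^{-cm}$ of ever leaving $[a',b']$.*

*Proof.* Suppose that it first leaves at time $t$, through the top. Let $s$ be the last earlier time with $Y_s\le b$. Then $Y_{s+1}\le b+1/m$, and the drift is negative at times $s+1,\dots,t-1$. By (A.1),
$$
\sum_{l=s+2}^t\frac{\xi_l}{l+1}\ge b'-b-\frac1m .
$$
Since $\sum_{l>m}(l+1)^{-2}\le1/m$, the maximal form of Azuma's inequality gives the bound. Exits through the bottom are symmetric. ∎

For each $u\in\mathcal C$, fix a closed interval $U_u\subset(0,1)$ with $u$ in its interior, on which $f\le3/5$. We take these intervals to be disjoint. Note that $u$ is the only fixed point in $U_u$. When $u$ is understood, write
$$
\lambda=f(u),\qquad \pi_n=\prod_{l\le n}(1+\lambda/l)\asymp n^\lambda,\qquad \Sigma_n=\sum_{l\le n}\frac{\mathbf 1\{V_l\le u\}-u}{\pi_l}.
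$$
For a path started at time $m$, put $e_n=K_n-(n+1)u$, and let $\tau$ be the first $n\ge m$ with $Y_n\notin U_u$.

**Lemma 3.** *For $n\ge m$,*
$$
\mathbf E[e_n^2;\tau\ge n]\le Cn^{6/5},\qquad \mathbf E[|e_n|;\tau\ge n]\le Cn^\lambda r_n(u),
$$
*where $C$ depends only on $f$ and on a bound for $|e_m|$. If $\lambda=1/2$, then $e_n/\pi_n-\Sigma_n$ converges almost surely on $\{\tau=\infty\}$.*

*Proof.* We have $e_n=e_{n-1}+F(Y_{n-1})-u+\xi_n$ and $Y_{n-1}-u=e_{n-1}/n$. The event $\{\tau\ge n\}$ is determined at time $n-1$, so
$$
\mathbf E[e_n^2;\tau\ge n]\le\Big(1+\frac3{5n}\Big)^2\,\mathbf E[e_{n-1}^2;\tau\ge n-1]+1 .
$$
Iterating gives the first bound.

Next put $\eta_l=F(Y_{l-1})-u-\lambda e_{l-1}/l$. As $f$ is Lipschitz, $|\eta_l|\le Ce_{l-1}^2/l^2$, whence $\mathbf E[|\eta_l|;\tau\ge l]\le Cl^{-4/5}$. Moreover,
$$
\frac{e_n}{\pi_n}=\frac{e_m}{\pi_m}+\sum_{l=m+1}^n\frac{\eta_l+\xi_l}{\pi_l}.
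$$
On $\{\tau\ge n\}$ we may multiply the $l$th term by $\mathbf 1\{\tau\ge l\}$. The resulting martingale part has $L^2$ norm at most $Cr_n(u)$. The other part has $L^1$ norm at most $C\sum_{l\le n}l^{-4/5-\lambda}$, which is at most $Cr_n(u)$ by the Cauchy–Schwarz inequality. This proves the second bound.

If $\lambda=1/2$, then $\sum_l|\eta_l|/\pi_l$ is finite almost surely on $\{\tau=\infty\}$. On $\{\tau\ge l\}$, the martingale difference $\xi_l-(\mathbf 1\{V_l\le u\}-u)$ has conditional variance at most $|F(Y_{l-1})-u|\le|e_{l-1}|/l$. The expectation of this bound on $\{\tau\ge l\}$ is $O(l^{-2/5})$, which is summable after division by $\pi_l^2\asymp l$. The last claim follows. ∎

A path with limit $u\in\mathcal C$ agrees eventually with a path for which $\tau=\infty$. Lemmas 3 and 1 therefore show that, almost surely, any two paths $K<K'$ with limit $u$ satisfy
$$
\sum_n\frac{|Y_n-u|}{n}<\infty,\qquad \lim_n\frac{K'_n-K_n}{n^{f(u)}}\in(0,\infty). \tag{A.2}
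$$

**Lemma 4.** *Let $P$ be calibrated and $u\in\mathcal C$. Almost surely, there are indices $i,j$ and a rational $q$ such that $K(i)$ and $K(j)$ have limit $u$ and $X_i\le q<X_j$.*

*Proof.* The average of $f$ over $(u^-,u^+)$ is one and $f(u)\le1/2$, so $f$ is not constant there. Hence there are $u^-<a<u<b<u^+$ and closed intervals $A,A'\subset(a,b)$ of equal length with $\int_Af\ne\int_{A'}f$.

By Lemma 2 and the Borel–Cantelli lemma, almost surely, for all large $n$, every path with $Y_n\in[a,b]$ has limit $u$. If the conclusion fails, all the corresponding observations are equal. Then the following event $G$ occurs: for all large $n$, some tie block $\{k+1,\dots,k'\}$ of $X^n$ satisfies $(k/n,k'/n]\supset A\cup A'$.

The event $G$ is determined by the data. Given the data, the $R_n$ are independent, and $R_n$ is uniform on the interval belonging to the tie block of $X_n$. On $G$, for large $n$, that interval either contains both $A$ and $A'$ or misses both. The averages of $\mathbf 1_A(R_n)-\mathbf 1_{A'}(R_n)$ thus tend to zero almost surely on $G$. But under $P$ the $R_n$ are independent with densities converging to $f$, so these averages tend to $\int_Af-\int_{A'}f\ne0$. Hence $P(G)=0$. ∎

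The last lemma is a shadowing argument in the spirit of stochastic approximation (see Benaïm, 1999).

**Lemma 5.** *There is a countable family $\mathcal Y$ of deterministic sequences with the following property, almost surely. If $K=K(i)$ and $K'=K(j)$ satisfy $K<K'$ and do not have a common limit in $\mathcal C$, then some $y\in\mathcal Y$ satisfies $K_n<y_n<K'_n$ for all large $n$.*

*Proof.* Let $\mathcal Y$ consist of the sequences $y_n=sn$ with $s$ rational, together with the solutions of
$$
y_n=y_{n-1}+F(y_{n-1}/n)
$$
started at any time $m$ from a rational $y_m\in[0,m+1]$. The first kind separates paths with different limits. So suppose that both paths have limit $u\notin\mathcal C$, and put $\lambda=f(u)$. By Lemma 1, $K'_n-K_n=n^{\lambda+o(1)}$.

Let $\Xi_n$ and $\Xi'_n$ be the partial sums of the noise terms of the two paths. We claim that both are $o(n^\beta)$ for some rational $\beta$ with $0<\beta<\min(\lambda,1)$. If $\lambda>1/2$, any such $\beta>1/2$ works, since the increments are bounded.

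Otherwise $u\in\{0,1\}$. If $u=0$, Lemma 1 applied to the zero path gives $K'_n=n^{\lambda+o(1)}$. The conditional variances of $\xi_n$ and $\xi_n'$ are then at most $n^{\lambda-1+o(1)}$. For $\beta\in(\lambda/2,\lambda)$, the series $\sum\xi_n/n^\beta$ and $\sum\xi'_n/n^\beta$ have summable conditional variances, so they converge. Kronecker's lemma gives the claim. The case $u=1$ is symmetric, with the path $n+1$ in place of the zero path.

The rest of the argument is pathwise. Choose $\beta'\in(\beta,\lambda)$ and $A>1$ with $\beta'(A-1)>\beta A$. Take $m$ so large that $K'_m-K_m\ge2(A+1)m^\beta$ and, for all $n\ge m$,
$$
|\Xi_n|,|\Xi'_n|\le n^\beta,\qquad f\ge\beta'\text{ on }[Y_n,Y'_n],\qquad \frac{\beta'(A-1)}{n+1}\ge\frac{\beta A}{n}.
$$
Start the recursion at $y_m=(K_m+K'_m)/2$. We show by induction that
$$
y_n-K_n+\Xi_n\ge An^\beta,\qquad K'_n-y_n-\Xi'_n\ge An^\beta .
$$
Both inequalities hold at $n=m$. If they hold at $n$, then $y_n$ lies between the paths, at distance at least $(A-1)n^\beta$ from each. By (A.1), at the next step both left-hand sides increase by at least
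$$
\frac{\beta'(A-1)n^\beta}{n+1}\ge\beta An^{\beta-1}\ge A\big((n+1)^\beta-n^\beta\big).
$$
This completes the induction, and $y$ separates the paths. ∎

### A.4. Proof of Theorem 2

By Proposition 1, $\mathrm{Reg}_n(P)=I(J^n;\gamma_n)$ for calibrated $P$.

**(i) The construction.** Start from i.i.d. variables $V_n$ with density $f$. Enumerate $\mathcal Y$ as $y^1,y^2,\dots$, and define
$$
\Lambda(K)=\sum_s2^{-s}\,\mathbf 1\{K_n>y^s_n\text{ for all large }n\}.
$$
For $u\in\mathcal C$, let $Z^m$ be the path $K^{m,\lceil mu\rceil}$, for which $|e_m|\le1$. Let $m_u$ be the least $m$ such that every $Z^l$ with $l\ge m$ has $\tau=\infty$. By Lemma 2, $m_u$ has an exponentially decaying tail. Put
$$
W_u(K)=\lim_{l\to\infty}\frac{K_l-Z_l^{m_u}}{l^{f(u)}} .
$$
By (A.2), $W_u$ is finite and strictly increasing on the paths with limit $u$. It equals $-\infty$ on paths with a smaller limit and $+\infty$ on paths with a larger one.

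Let $\zeta_u$, $u\in\mathcal C$, be i.i.d. uniform on $[0,1]$ and independent of $V=(V_n)$. Define
$$
X_i=\Lambda(K(i))+\sum_{u\in\mathcal C}\arctan\big(W_u(K(i))+\zeta_u\big).
$$
Every term is nondecreasing in the path. By Lemma 5 and the properties of $W_u$, the sum is strictly increasing. Thus $X$ has no ties and has sequential ranks $(J_n)$, so its law $P^*$ is calibrated.

The entries of $\gamma_n$ are the values assigned to the paths $K^{n,1},\dots,K^{n,n}$. These paths are functions of $V_{>n}=(V_{n+1},V_{n+2},\dots)$. If $\mathcal C$ is empty, $\gamma_n$ is therefore a function of $V_{>n}$, and the regret is zero.

**The upper bound.** In general, let $G=\{m_u\le n\text{ for all }u\in\mathcal C\}$. Put $\Delta_u=W_u(Z^n)$ on $G$ and $\Delta_u=0$ otherwise. On $G$,
$$
W_u(K^{n,k})+\zeta_u=\lim_{l\to\infty}\frac{K^{n,k}_l-Z^n_l}{l^{f(u)}}+(\Delta_u+\zeta_u).
$$
So on $G$, the vector $\gamma_n$ is a function of $\Gamma=(V_{>n},\Delta+\zeta)$. The chain rule and the independence of $J^n$ and $V_{>n}$ give
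$$
I(J^n;\gamma_n)\le I(J^n;\Gamma)+\log2+\Pr(G^c)\log n!\le I(V;\Delta+\zeta)+C .
$$
Given $V$, the vector $\Delta+\zeta$ is uniform on a unit cube. Mutual information is at most the mean divergence of this conditional law from any fixed law. Take the product over $u$ of the densities $(2r)^{-1}(1+|x|/r)^{-2}$, with $r=r_n(u)\ge1$. This yields
$$
I(V;\Delta+\zeta)\le\rho_n+C+2\sum_{u\in\mathcal C}\mathbf E\Big[\log^+\frac{|\Delta_u|}{r_n(u)}\Big].
$$

It remains to bound the expectations. Fix $u$ and $m\le n$. Let $\bar e_l$ and $\bar e'_l$ be the deviations $e_l$ of $Z^m$ and $Z^n$, each multiplied by the indicator that its own path has $\tau=\infty$. On $G\cap\{m_u=m\}$, either the two paths coincide and $\Delta_u=0$, or Lemma 1 applies to them from time $n$. In the latter case,
$$
\log|\Delta_u|=\log\frac{D_n}{n^\lambda}+\Theta+\sum_{l>n}\frac{a_l-\lambda}{l}+O(1),
$$
with $D_n\le|\bar e_n|+1$ and $|a_l-\lambda|\le C(|\bar e_{l-1}|+|\bar e'_{l-1}|)/l$. Set $\Theta=0$ when the paths coincide. On this event, $\log^+(|\Delta_u|/r_n(u))$ is thus at most
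$$
\Omega_m=C+\log^+\frac{|\bar e_n|+1}{n^\lambda r_n(u)}+|\Theta|+C\sum_{l>n}\frac{|\bar e_{l-1}|+|\bar e'_{l-1}|}{l^2}.
$$
Lemmas 1 and 3 and the inequality $(\log^+x)^2\le x$ show that $\|\Omega_m\|_2\le C$, uniformly in $m$ and $n$. By the Cauchy–Schwarz inequality, the expectation in question is at most $C\sum_m\Pr(m_u=m)^{1/2}<\infty$. This proves (i).

**(ii) The lower bound.** Let $P$ be calibrated and fix $\delta>0$. The remainders are independent of the data and of $(J_n)$, so $I(J^n;\gamma_n)=I(V^n;\gamma_n)$. We construct an event that is likely under the joint law of $(V^n,\gamma_n)$ and unlikely under the product of its marginals.

For each $u\in\mathcal C$, choose intervals $U_u^-$ and $U_u^+$ immediately to the left and right of $U_u$, of equal positive mass under $f$. Take them so short that the intervals $U_u^-\cup U_u\cup U_u^+$ are disjoint. Let $T_u=\{l:V_l\in U_u^-\cup U_u^+\}$.

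Call $(m,(k_u,q_u)_{u\in\mathcal C})$ a *configuration* if $1\le k_u\le m$ are integers and the $q_u$ are rational. Write $K^u=K^{m,k_u}$. Consider the following conditions for each $u\in\mathcal C$, with a constant $L$:

- **(a)** $K^u_l/(l+1)\in U_u$ for $m\le l\le n$, and $|K^u_n-N_n(q_u)|\le Ln^{f(u)}$;
- **(b)** if $f(u)=1/2$, then $\big|\Sigma_{\lfloor n/2\rfloor}-(N_n(q_u)-(n+1)u)/\pi_n\big|\le L$;
- **(c)** $|T_u\cap(n/2,n]|\ge cn$ and $\sum_{l\in T_u,\,l\le n/2}1/l\ge c\log n$.

By Lemma 4, (6), (A.2) and Lemma 3, almost surely some configuration and some $L$ satisfy, for all $n\ge m$, condition (a) and the version of (b) with $\Sigma_n$ in place of $\Sigma_{\lfloor n/2\rfloor}$. When $f(u)=1/2$, the difference $\Sigma_n-\Sigma_{\lfloor n/2\rfloor}$ has mean zero and bounded variance. For small $c$, condition (c) has probability tending to one by Chebyshev's inequality.

There are only countably many configurations. We can therefore fix a finite list of them and one $L$ with the following property. If $A_n$ is the event that some configuration in the list satisfies (a)–(c) for all $u$, then $P(A_n)\ge1-\delta$ for all large $n$.

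Now let $P'$ be the product of the marginal laws of $V^n$ and $\gamma_n$. Fix a configuration and take $n\ge2m$. Condition on $\gamma_n$, on the sets $T_u$, and on the $V_l$ with $l\notin\bigcup_uT_u$, and suppose that (c) holds. The variables $\sigma_l=\mathbf 1\{V_l\in U_u^-\}$, for $l\in T_u$ and $u\in\mathcal C$, are then independent fair coins.

While a path is in $U_u$, its increment at a time $l\in T_u$ is $\sigma_l$. At a time in $T_{u'}$ with $u'\ne u$, its increment is fixed by the conditioning. The same statements hold for $\mathbf 1\{V_l\le u\}$. Hence (a) and (b) for a given $u$ depend only on the coins of $T_u$, and they are independent for different $u$.

Fix $u$, and condition further on the coins up to time $n/2$. Compare two distinct vectors of the remaining coins of $T_u$, one coordinatewise larger than the other, and suppose that both keep the path in $U_u$. The gap between the two resulting paths starts at zero and never decreases. It increases whenever the coins differ, so the paths end at different values of $K_n^u$.

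The coin vectors that keep the path in $U_u$ and give a prescribed $K^u_n$ therefore form an antichain. We now argue as Erdős (1945) did for sums of signs. By Sperner's theorem, an antichain in $\{0,1\}^t$ has uniform probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le t^{-1/2}$. Here $t\ge cn$. Summing over the admissible values of $K^u_n$ shows that (a) has conditional probability at most $Cn^{f(u)-1/2}$.

If $f(u)=1/2$, we use (b) instead. Without the further conditioning, $\Sigma_{\lfloor n/2\rfloor}$ is a constant plus a sum of independent terms bounded by one. By (c), their total variance is at least a constant times $\log n$. The Berry–Esseen theorem bounds the probability of (b) by $C/\sqrt{\log n}$.

In both cases the bound is $C/r_n(u)$. Multiplying over $u$ and summing over the finite list gives $P'(A_n)\le Ce^{-\rho_n}$. By the data-processing inequality,
$$
I(V^n;\gamma_n)\ge P(A_n)\log\frac1{P'(A_n)}-\log2\ge(1-\delta)\rho_n-C
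$$
for large $n$. Since $\rho_n\to\infty$ and $\delta$ is arbitrary, (ii) follows. ∎

### A.5. Proof of Proposition 2

**(i)** Put $N_l(q_0)=0$ and $N_l(q_{d+1})=l$. Given the past, the possible values $(j,b)$ of $(J_l,B_l)$ are those with
$$
N_{l-1}(q_b)<j\le N_{l-1}(q_{b+1})+1 .
$$
These ranges cover $\{1,\dots,l\}$, and consecutive ranges overlap in the single point $N_{l-1}(q_a)+1$. The sum of $p_l(j)$ over all possible pairs is therefore $z_l$. So the conditional probabilities $p_l(j)/z_l$ define a law $\Psi$ for the sequence $(J_l,B_l)$, and
$$
\Psi(J^n,B^n)=\frac{M_n}{n!\prod_{l\le n}z_l}.
$$

Let $Q$ be i.i.d. with cell probabilities $\vartheta_0,\dots,\vartheta_d$. Given $(B_l)$, the observations are independent, and they are identically distributed within each cell. The $J_l$ are then independent and uniform on their ranges. Hence
$$
Q(J^n,B^n)=\prod_{b=0}^d\frac{\vartheta_b^{n_b}}{n_b!}\le\frac{\hat L_n}{n!}.
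$$
It follows that $E_n^q\le\Psi(J^n,B^n)/Q(J^n,B^n)$. Under $Q$, the right-hand side is a nonnegative supermartingale that starts at one. Ville's inequality and optional stopping give both claims for i.i.d. laws. De Finetti's theorem extends them to $\mathcal H_0$.

**(ii)** All cell frequencies have positive limits, so Stirling's formula gives $\hat L_n\asymp n^{-d/2}$. By the continuity of $f$ at the $u_a$,
$$
\log z_l=\frac{\sum_af(u_a)+o(1)}{l}.
$$
Summing over $l$ and substituting in (9) proves the claim. ∎

### A.6. Proof of Theorem 3

Apply Ville's inequality to $M$ and Proposition 2(i) to each $E^q$. For every $\alpha'>\alpha$, a union bound gives
$$
Q\Big(\sup_nE_n>1/\alpha'\Big)\le(1-\varepsilon)\alpha'+\sum_qw_q\alpha'=\alpha' .
$$
Letting $\alpha'\downarrow\alpha$ proves anytime validity. The bound $E_n\ge(1-\varepsilon)M_n$ holds by definition, and it settles the case $\kappa=0$.

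Suppose that $\kappa>0$, and let $u_1<\dots<u_d$ be the points of $\mathcal C$ with $f(u_a)<1/2$. By Lemma 4 and (6), almost surely there are rationals $q_a$ such that $N_n(q_a)$ eventually lies between two paths with limit $u_a$. Then $q_1<\dots<q_d$ and $N_n(q_a)/n\to u_a$. By (A.2), also $\sum_n|N_n(q_a)/n-u_a|/n<\infty$.

Since $f$ is Lipschitz, the differences $\log z_l-\sum_af(u_a)/l$ are absolutely summable. Thus $\prod_{l\le n}z_l\asymp n^{\sum_af(u_a)}$, while $\hat L_n\asymp n^{-d/2}$. For this random vector $q$ we obtain $E_n^q\asymp n^\kappa M_n$. Since $E_n\ge w_qE_n^q$ and $w_q>0$, the theorem follows. ∎
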